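\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools}
\newtheorem{ass}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{An Asymptotically Sharp Cube-Root Threshold for the Leader's Force in Cooperative Manipulation without Communication or Force Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how weak the leader of a cooperative manipulation team can be. Several agents rigidly grasp an object in $SE(3)$, and only the leader receives the desired trajectory, online. The agents share a clock, but have neither a communication link nor force/torque sensors. Each measures its own pose with error at most $\delta$. The dynamics are smooth and unknown within known bounds, and a bounded disturbance varies at rate at most $L$. Firstly, we prove that, for deterministic protocols with bounded follower inputs, the least leader wrench that permits accurate tracking is asymptotic to $(6m\delta L^2)^{1/3}$ as $\delta\to0$. Here $m$ is the upper bound on the coupled inertia. If the plant is known, $m$ is instead the supremum over all poses of the smallest inertia eigenvalue. Secondly, for small $\delta$ and a leader that exceeds the threshold by any fixed factor, we design a protocol that needs neither the model nor the grasp geometry. Starting at rest on the desired trajectory, it attains steady-state pose error $O(\delta)$ and distributes the load among the followers optimally, for given quadratic weights, up to $O(\delta^{1/3})$. No deterministic centralized controller with the same sensors and bounded inputs improves either order.
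\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{obots} manipulate an object together when it is too heavy for one of them. Often only one member of the team, the leader, knows where the object should go. If there is no communication link and no force/torque sensor, the followers must learn from the motion of the object both where to take it and how hard to push. The two demands conflict. A leader that is much weaker than the load cannot move the object in order to show the way. Moreover, when tracking is accurate, the motion is almost the same for every load, so it says little about the effort that is missing.

Many decentralized schemes avoid this conflict by giving the task to every agent \cite{liu}. Verginis, Mastellaro and Dimarogonas \cite{source} showed that rigid grasps then make force/torque sensing unnecessary. They obtain prescribed performance, in the sense of \cite{ppc}, for unknown dynamics, together with the load distribution of \cite{erhart}. Each of their agents has exact state feedback and knows the desired trajectory and its grasp offset. They point to leader--follower cooperation as the way to treat agents that lack the offsets. The adaptive scheme of \cite{culbertson} handles unknown offsets, but it uses a common reference and a shared state measurement.

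Leader--follower schemes are developed in \cite{kume,tsiamis}, and \cite{carey} uses force-sensitive followers. The works closest to ours are those of Wang and Schwager \cite{ws15,ws16}. There, the followers amplify a small leader force by sensing only the motion of a planar object with known parameters. The recent work \cite{kashiri} adds obstacle localization to this setting, again with known payload parameters and grasp offsets. These results show that amplification is possible. They do not determine how far it can go when the sensors are inexact and the load is unknown.

The use of a plant as a communication channel goes back to \cite{wits}; see also \cite{grover}. Chen and G\"und\"uz characterize the capacity of this channel in linear quadratic Gaussian systems \cite{cg25}. They also use it to convey a fixed target to a follower that knows the linear model and observes the exact state \cite{cg26}. Worst-case estimation over a given external channel is linked to zero-error capacity in \cite{nair}. To our knowledge, no earlier work identifies the least leader force, or even its order, for manipulation with bounded sensor errors.

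\subsection{Contribution and Outline}

Let $\delta$ bound the pose measurement errors and let $L$ bound the rate of the disturbance. Under the assumptions of Section~\ref{sec:problem}, which include smooth dynamics with known bounds, a common clock and deterministic protocols, we prove the following as $\delta\to0$.
\begin{enumerate}
\item The least leader wrench that permits accurate tracking is asymptotic to
\[
(6m\delta L^2)^{1/3}
\]
(Theorem~\ref{th:threshold}). We identify $m$ both for an unknown plant and for each known plant. The number of followers, their grasp points, and the weight of the object enter only through the inertia.
\item Below the threshold, a disturbance can hide the leader's input from the entire team. This holds even if all agents know the model and pool their measurements (Theorem~\ref{th:below}).
\item Above the threshold by any fixed factor, the followers can carry the load without knowing the trajectory, the model, their grasp offsets or their base frames. The steady-state pose error is $O(\delta)$, and the load distribution is optimal up to $O(\delta^{1/3})$ (Theorem~\ref{th:above}). Both orders are optimal even for centralized control (Proposition~\ref{prop:orders}).
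\end{enumerate}
Thus an arbitrarily small relative change of the leader's strength separates failure from the accuracy orders of a fully informed controller.

Several ingredients are classical. The constant $6$ is that of the Landau--Kolmogorov inequality $\|\Phi'\|\le\|\Phi\|+\frac16\|\Phi'''\|$ \cite{kolm,stein}. We use its extremal spline and the associated central difference \cite{stechkin}. Such inequalities are also known to limit differentiators \cite{seeber}. A disturbance that imitates the sender is familiar from arbitrarily varying channels \cite{cn}. The protocol borrows modulating functions \cite{shinbrot}, a shrinking quantizer range \cite{bl}, the frozen-time stability argument \cite{desoer}, and the identification of relative frames from a common motion \cite{fan}. Load sharing through small injected signals is used for power inverters \cite{tuladhar}. Our contribution is the proof that the classical constant is the exact threshold of the nonlinear closed loop, and that it is attained without a model.

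Section~\ref{sec:prelim} collects preliminaries and Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:disc} discusses their scope, and Section~\ref{sec:concl} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}

After a unit of length is fixed, twists and wrenches are vectors in $\R^6$, with the Euclidean norm $\|\cdot\|$ and the standard basis $\mathbf e_1,\dots,\mathbf e_6$. Matrices carry the induced norm, and $\|\cdot\|_1$ is the $L^1$ norm of a scalar function. Equations and bounds for derivatives of Lipschitz functions hold almost everywhere. The constants in $O(\cdot)$ are uniform in $\delta$, in time, and over all plants and admissible signals. They may depend on the fixed parameters of the statement being proved.

\subsection{Rigid Motions}

We write $\exp:\R^6\to SE(3)$ for the exponential map, $\log$ for its local inverse, and $\Ad$ for the adjoint representation \cite{mls}. The left-invariant Riemannian distance induced by $\|\cdot\|$ is $\dist$. For small $\xi$ it satisfies
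\[
\tfrac12\|\xi\|\le\dist(x,x\exp\xi)\le\|\xi\|.
\]
Let two motions $x$ and $z$ have body twists $v$ and $\nu$, and let $x=z\exp\xi$ with $\xi$ small. Then
\begin{align}
v&=\Ad_{\exp(-\xi)}\nu+J(\xi)\dot\xi,\label{eq:k1}\\
\dot v&=\Ad_{\exp(-\xi)}\dot\nu+J(\xi)\ddot\xi+\Xi(\xi,\dot\xi,\nu),\label{eq:k2}
\end{align}
where $J$ and $\Xi$ are smooth, $J(0)=I$ and $\Xi(\xi,0,\nu)=0$. Moreover, for small $\xi$ and small $\epsilon\coloneqq\|\xi_1\|+\|\xi_2\|$,
\begin{equation}\label{eq:bch}
\log(\exp\xi_1\exp\xi\exp\xi_2)=\xi+\xi_1+\xi_2+O(\epsilon^2+\epsilon\|\xi\|).
\end{equation}

\subsection{A Test Function}

The next lemma is a form of the sharpness of the Landau--Kolmogorov inequality in $L^1$.

\begin{lemma}\label{lem:phi}
For every $\theta>1$ there are $\ell>0$, $\eta\in(0,1)$ and a smooth function $\Phi$, compactly supported in $(0,\ell)$, such that $\int\Phi=0$ and
\begin{equation}\label{eq:margin}
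\mu\coloneqq(1-\eta)\theta\|\Phi'\|_1-\|\Phi\|_1-\tfrac16\|\Phi'''\|_1>0.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $E(s)=s(2-s)/2$ on $[0,2]$ and $E(s+2)=-E(s)$. This function is odd and $C^1$. Per half-period, $\int|E'|=1$, $\int|E|=\frac23$, and $E''$ has total variation $2$. Hence the integral of $\theta|E'|-|E|-\frac16|E'''|$ per half-period is $\theta-1>0$.

Convolution with a narrow, even, smooth probability density keeps this quantity positive. Indeed, it does not increase the last two integrals, and it changes the first one arbitrarily little.

Multiply the result by an even smooth cutoff that equals $1$ on $[-2j,2j]$, is supported in $[-2j-1,2j+1]$, and has derivatives bounded independently of $j$. The interior contribution grows linearly in $j$ and the end contributions stay bounded, so the total is positive for large $j$. The product is odd and therefore has zero integral. Translate it and take $\eta$ small.
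\end{IEEEproof}

\section{Problem Formulation}\label{sec:problem}

Consider $N\ge2$ fully actuated agents that rigidly grasp an object. Agent $1$ is the leader and the others are the followers.

\subsection{Robotic Agents}

The pose $x\in SE(3)$ of the object is described by the leader's end-effector frame, and $v$ is its body twist. The end-effector of agent $i$ has pose $xg_i$, where the offset $g_i\in SE(3)$ is constant. Its twist is $T_iv$, with $T_i\coloneqq\Ad_{g_i^{-1}}$. The agent's input is a wrench $u_i$, expressed in its own end-effector frame. Its only measurement is
\begin{equation}\label{eq:reading}
y_i(t)=a_i\,x(t)\exp(n_i(t))\,g_i,\qquad\|n_i(t)\|\le\delta,
\end{equation}
where the constant $a_i\in SE(3)$ accounts for the agent's base frame and the error $n_i$ is measurable. Thus $y_i$ is the exact reading for an object displaced by a twist of norm at most $\delta$. For the leader, $a_1$ and $g_1$ are the identity.

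\subsection{Coupled Dynamics}

The object and the agents obey
\begin{equation}\label{eq:dyn}
M(x)\dot v+b(x,v)=w+d(t),\qquad w\coloneqq\sum_{i=1}^NT_i^\top u_i.
\end{equation}
Here $M$ is the symmetric coupled inertia, $b$ collects gravity, Coriolis and smooth friction terms, and $d$ is a disturbance. This is the form that the coupled model of \cite{source} takes for non-redundant arms away from singularities. We idealize the workspace as all of $SE(3)$.

A \emph{plant} is a tuple $P=(M,b,(a_i,g_i)_{i\ge2})$. Fix positive constants $m_0\le\bar m$, $V$, $L$ and $\beta\ge1$. Together with $N$, we call them the \emph{class constants}.

\begin{ass}[Plants]\label{ass:plant}
The plant belongs to the class $\mathcal P$ defined by the following conditions.
\begin{itemize}
\item $m_0I\preceq M(x)\preceq\bar mI$ for all $x$.
\item $M$ and $b$ are $C^2$. On $\{\|v\|\le3V\}$, they and their derivatives up to order two, taken in $v$ and along unit left-invariant vector fields, are bounded by $\beta$.
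\item $\|T_i\|\le\beta$ and $\|T_i^{-1}\|\le\beta$ for all $i$.
\end{itemize}
The constant $\beta$ is large enough for $\mathcal P$ to contain a plant with $M\equiv\bar mI$.
\end{ass}

\begin{ass}[Signals]\label{ass:signals}
The disturbance is $L$-Lipschitz and $\|d\|\le\beta$. The reference $r:[0,\infty)\to SE(3)$ has a body twist $v_r$ with Lipschitz derivative, and $\|v_r\|\le V$, $\|\dot v_r\|\le\beta$, $\|\ddot v_r\|\le\beta$. Both $x$ and $r$ start at rest at the identity.
\end{ass}

Some regularity of $d$ is needed, since a disturbance that is merely bounded could cancel any leader weaker than that bound.

\begin{definition}[Protocol]
A \emph{protocol with bounds $(U,F)$} consists of deterministic rules that produce measurable inputs with $\|u_1\|\le U$ and $\|u_i\|\le F$ for $i\ge2$. For some arbitrarily small $\tau_0>0$ and every $t$, the input $u_i$ on $[0,t]$ is determined by $y_i$ on $[0,t-\tau_0]$ and, for the leader only, by $r$ on $[0,t]$. In a \emph{relaxed} protocol, every agent may use all of $y_1,\dots,y_N$ in place of $y_i$.
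\end{definition}

The rules may depend on time, so the agents share a clock. The latency $\tau_0$ only ensures, by the method of steps, that the closed loop has a unique maximal solution. A \emph{run} is such a solution for admissible signals $r$, $d$, $n_1,\dots,n_N$.

\begin{problem}\label{prob}
Let $\mathcal S\subseteq\mathcal P$. Call $\kappa>0$ \emph{feasible} for $\mathcal S$ if there are $F>0$ and, for every small $\delta$, a protocol with bounds $((\kappa\delta L^2)^{1/3},F)$, such that all runs of all plants in $\mathcal S$ exist on $[0,\infty)$ and
\[
\sup_{t\ge0}\big\{\dist(x,r)+\|v-v_r\|\big\}\to0\quad\text{as }\delta\to0,
\]
uniformly over these runs. Determine the infimum $\kappa^*(\mathcal S)$ of the feasible values.
\end{problem}

The choice $\mathcal S=\mathcal P$ describes an unknown plant, and $\mathcal S=\{P\}$ a known one. For the latter we define
\[
m_P\coloneqq\sup_{x\in SE(3)}\lambda_{\min}(M(x)).
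\]

We also require the followers to share the load well. Exact tracking needs the wrench
\[
w^*\coloneqq M(r)\dot v_r+b(r,v_r)-d.
\]
Each follower knows its own symmetric weight $W_i$, with $\beta^{-1}I\preceq W_i\preceq\beta I$, which describes its capability. The distribution that minimizes $\sum_{i\ge2}u_i^\top W_i^{-1}u_i$ subject to $\sum_{i\ge2}T_i^\top u_i=w^*$ is
\begin{equation}\label{eq:ustar}
u_i^*=W_iT_iK^{-1}w^*,\qquad K\coloneqq\sum_{i\ge2}T_i^\top W_iT_i.
\end{equation}
Note that $\beta^{-3}I\preceq K\preceq N\beta^3I$. For an unknown plant, no agent can evaluate \eqref{eq:ustar}.

\section{Main Results}\label{sec:main}

For an inertia level $m>0$, specified in each statement, we use the time scale
\begin{equation}\label{eq:h}
h\coloneqq(6m\delta/L)^{1/3}.
\end{equation}
Then $Lh=(6m\delta L^2)^{1/3}$ and $\delta=Lh^3/(6m)$. We treat the leader bound $U=\theta Lh$, first for $\theta<1$ and then for $\theta>1$.

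\subsection{Impossibility below the Threshold}

We first show that a small motion of a double integrator can be hidden in the nonlinear plant.

\begin{lemma}\label{lem:hide}
Fix $m,F_0>0$ and $\theta\in(0,1)$. The following holds for all sufficiently small $\delta$. On $\mathcal I=[t_a,t_1)$, with $t_1\le\infty$, let a motion $z$ with twist $\nu$ satisfy $M(z)\dot\nu+b(z,\nu)=f$ and
\[
\|f\|\le F_0,\qquad\|\nu\|\le2V,\qquad M(z)\succeq mI.
\]
Let $\ddot Z_0=u+d_0$, where $u$ is measurable, $d_0$ is $\theta L$-Lipschitz, $Z_0$, $\dot Z_0$ and $d_0$ vanish at $t_a$, and
\begin{equation}\label{eq:Z0}
\|Z_0\|\le\theta m\delta,\quad\|\dot Z_0\|\le Lh^2,\quad\|u\|,\|d_0\|\le Lh.
\end{equation}
Then there is an $L$-Lipschitz $d=d_0+O(h^2)$, with $d(t_a)=0$ and $\|d\|\le\beta$, such that the solution of \eqref{eq:dyn} with $w=f+u$ and the state of $z$ at $t_a$ is $x=z\exp\xi$ on $\mathcal I$, where
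\[
\|\xi\|\le\delta,\qquad M(z)\xi=Z_0+O(h^4),\qquad\dot\xi=O(h^2).
\]
\end{lemma}

\begin{IEEEproof}
The acceleration $\dot\nu$ is bounded, so $t\mapsto M(z(t))$ has bounded first and second derivatives. Put $Z=M(z)\xi$. Substitute \eqref{eq:k1} and \eqref{eq:k2} into \eqref{eq:dyn} and subtract the equation of $z$. This gives
\[
M(x)J(\xi)\ddot\xi=u+d+O(\|\xi\|+\|\dot\xi\|).
\]
Since $M(z)[M(x)J(\xi)]^{-1}=I+O(\|\xi\|)$, equation \eqref{eq:dyn} is equivalent to
\begin{equation}\label{eq:Z}
\ddot Z=u+d+R(t,Z,\dot Z,d)
\end{equation}
for $(Z,\dot Z,d)$ in a fixed neighborhood of zero. There, $R$ is measurable in $t$, Lipschitz in the other arguments, and $R=O(\|Z\|+\|\dot Z\|)$.

Set $Z=Z_0+Z_1$ and $d=d_0+d_1$, where $(Z_1,d_1)$ solves
\[
\ddot Z_1=d_1+R,\qquad\dot d_1=-\frac{3d_1}{h}-\frac{3\dot Z_1}{h^2}-\frac{Z_1}{h^3}
\]
with zero data at $t_a$. Then \eqref{eq:Z} holds. In the time $t/h$, the vector $Y=(Z_1/h^2,\dot Z_1/h,d_1)$ obeys a fixed linear system, with all eigenvalues equal to $-1$, driven by $R$. Hence $\|Y(t)\|$ is at most a constant times the supremum of $\|R\|$ over $[t_a,t]$.

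As long as $\|Y\|\le h$, the bounds \eqref{eq:Z0} give $R=O(h^2)$ and therefore $Y=O(h^2)$. For small $h$, the value $\|Y\|=h$ is thus never reached. The solution exists on all of $\mathcal I$, and
\[
Z_1=O(h^4),\ \ \dot Z_1=O(h^3),\ \ d_1=O(h^2),\ \ \dot d_1=O(h).
\]
Consequently, for small $h$,
\[
\|\xi\|\le\theta\delta+O(h^4)\le\delta,\qquad\|\dot d\|\le\theta L+O(h)\le L,
\]
and $\|d\|=O(h)\le\beta$.
\end{IEEEproof}

Given a protocol, a reference $r_0$ and a time $t_0$, define the \emph{released motion} $z$ as the closed-loop solution with $d=0$ and $n_i=0$ in which the leader's input is replaced by zero from $t_0$ on. It does not depend on the reference after $t_0$.

\begin{theorem}\label{th:below}
Fix $m,F>0$ and $\theta\in(0,1)$. Under Assumptions~\ref{ass:plant} and \ref{ass:signals}, the following holds for all sufficiently small $\delta$. Consider any plant, any relaxed protocol with bounds $(\theta Lh,F)$, any reference $r_0$, and times $h\le t_0<t_1\le\infty$. Suppose that the released motion exists on $[0,t_1)$ and satisfies $\|\nu\|\le2V$ and $M(z)\succeq mI$ on $[t_0-h,t_1)$.

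Then, for every reference $r$ that equals $r_0$ on $[0,t_0]$, there is a run in which, on $[0,t_1)$, all readings equal those of the released motion and $\dist(x,z)\le\delta$.
\end{theorem}

\begin{IEEEproof}
Feed the protocol with $r$ and with the readings $a_izg_i$ of the released motion. Let $u$ be the leader's command on $[t_0,t_1)$, extended by zero to $\R$. The total commanded wrench is then $f+u$, where $f$ is the total wrench of the released motion. Moreover, $\|f\|$ has a bound that is independent of small $\delta$.

Define
\[
d_0(t)\coloneqq-\frac1{2h}\int_{t-h}^{t+h}u,\qquad Z_0\coloneqq-k*u,
\]
where $k(t)\coloneqq\max\{h-|t|,0\}^2/(4h)$. In the sense of distributions, $\ddot k$ is the uniform density on $[-h,h]$ minus the unit impulse at zero. Hence $\ddot Z_0=u+d_0$. Since $\|k\|_1=h^2/6$, $\|\dot k\|_1=h/2$ and $\|u\|\le\theta Lh$, we obtain
\begin{gather*}
\|Z_0\|\le\tfrac16\theta Lh^3=\theta m\delta,\qquad\|\dot Z_0\|\le\tfrac12\theta Lh^2,\\
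\|d_0\|\le\theta Lh,\qquad\|\dot d_0\|\le\theta L.
\end{gather*}
Both $Z_0$ and $d_0$ vanish up to $t_a\coloneqq t_0-h$. Lemma~\ref{lem:hide} therefore provides $d$ and $x=z\exp\xi$, which we extend to $[0,t_a]$ by $d=\xi=0$.

Choose $n_i=-\xi$ for all $i$. By \eqref{eq:reading}, the readings are $a_izg_i$, so the agents do command the total wrench $f+u$. By uniqueness, $x$ is the closed-loop solution. If $t_1<\infty$, continue $d$ as a constant and $n_i$ as zero.
\end{IEEEproof}

\begin{remark}[\textbf{Velocity measurements}]
In this run, $v-\nu=O(\delta^{2/3})$. Theorem~\ref{th:below} therefore remains true if the agents also measure their twists with an error bound $\delta'$ such that $\delta'/\delta^{2/3}\to\infty$.
\end{remark}

\subsection{Control Design above the Threshold}

Fix $\theta>1$. We treat two cases together.
\begin{itemize}
\item \emph{Unknown plant:} $m=\bar m$. The agents know only the class constants, $\theta$, $\delta$ and their own weights.
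\item \emph{Known plant:} $m=m_P$. The agents also know $P$.
\end{itemize}

The leader uses its force only to transmit bits, by making the object vibrate. The bits steer a common estimate of the multiplier $K^{-1}w^*$ in \eqref{eq:ustar}. Each follower converts this estimate to its own frame and applies its share.

\noindent\textbf{Step I-a} (\emph{Slots}). Take $\Phi$, $\ell$ and $\eta$ from Lemma~\ref{lem:phi}, and divide time into slots of length $\ell h$. For the slot that starts at $t_s$, agent $i$ computes
\begin{equation}\label{eq:S}
S_i\coloneqq\frac1{h^2}\int_0^\ell\Phi'''(s)\log\big(y_i(t_s)^{-1}y_i(t_s+hs)\big)\,ds.
\end{equation}

\noindent\textbf{Step I-b} (\emph{Words}). Choose unit vectors $\omega_1,\dots,\omega_D\in\R^6$ such that every unit vector has inner product at least $1-\eta$ with one of them. A \emph{word} consists of $D^2$ consecutive slots, labeled by the pairs $(j,l)\in\{1,\dots,D\}^2$, and carries one bit. In slot $(j,l)$ the leader applies
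\begin{equation}\label{eq:u1}
u_1(t_s+hs)=\theta Lh\,\sgn(\Phi'(s))\,\omega,
\end{equation}
where $\omega=\omega_j$ if the bit is $0$ and $\omega=\omega_l$ if it is $1$.

Follower $i$ listens along a vector $\chi_i$. For an unknown plant, $\chi_i=\mathbf e_1$. For a known plant, $T_i^\top\chi_i$ is a unit eigenvector for the smallest eigenvalue of $M(a_i^{-1}y_ig_i^{-1})$, evaluated at the start of the word. The follower decodes $0$ if there is a $j$ such that $\chi_i^\top S_i>0$ in all the slots $(j,1),\dots,(j,D)$. Otherwise it decodes $1$.

\noindent\textbf{Step II-a} (\emph{Frames}). Let $\mathcal Q\subset\R^6$ be a finite set, specified below, whose elements are labeled by $N_q\ge1$ bits. A \emph{frame} consists of one slot in which $u_1=0$, then $N_q$ words, and then another slot in which $u_1=0$. Its length is $\tau=(N_qD^2+2)\ell h$, and frame $k\ge0$ is $[k\tau,(k+1)\tau)$.

\noindent\textbf{Step II-b} (\emph{Calibration}). No words are sent in frame $0$. In its $j$th slot, $j=1,\dots,6$, agent $2$ applies $u_2(t_s+hs)=\sgn(\Phi'(s))\mathbf e_j$. All other inputs in this frame are zero. Every agent, including the leader, stores the six vectors $S_i/\|\Phi'\|_1$ as the columns of a matrix $B_i$.

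\noindent\textbf{Step III-a} (\emph{Followers}). Every agent keeps a register $c_k\in\R^6$, with $c_1=0$. Throughout frame $k\ge1$, follower $i$ applies the constant wrench
\begin{equation}\label{eq:ui}
u_i=W_iB_ic_k.
\end{equation}
During this frame it decodes an element $q_k\in\mathcal Q$, and it then sets
\begin{equation}\label{eq:register}
c_{k+1}=c_k+\rho_kq_k,\qquad\rho_k\coloneqq\rho_\circ(1-\gamma)^{k-1}+\rho_\infty h.
\end{equation}

\noindent\textbf{Step III-b} (\emph{Leader}). Let $\hat\varepsilon_k\coloneqq\tau^{-2}\log(r(k\tau)^{-1}y_1(k\tau))$ for $k\ge1$, and $\hat\varepsilon_0=\hat\varepsilon_{-1}=0$. Define
\begin{multline*}
\Delta(\varepsilon,\varepsilon',\varepsilon'')\coloneqq-\alpha\big[\sigma(\varepsilon-2\varepsilon'+\varepsilon'')\\+\sigma^2(\varepsilon-\varepsilon')+\sigma^3\varepsilon\big]
\end{multline*}
and $\Delta_k\coloneqq\Delta(\hat\varepsilon_k,\hat\varepsilon_{k-1},\hat\varepsilon_{k-2})$. In frame $k\ge1$, the leader sends an element $q_k\in\mathcal Q$ nearest to $B_1^{-1}\Delta_k/\rho_k$.

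The two quiet slots of each frame provide the latency $\tau_0=\ell h$. An input is set to zero whenever an operation is undefined, and the followers saturate at a sufficiently large constant $F$. The proof shows that neither event occurs.

The gains come from the next lemma, which is proved in the Appendix. Let $\mathcal H$ be the compact set of all products $M^{-1}K$ of symmetric matrices with $m_0I\preceq M\preceq\bar mI$ and $\beta^{-3}I\preceq K\preceq N\beta^3I$. For $X=(\varepsilon,\varepsilon',\varepsilon'',\vartheta,\pi)\in(\R^6)^5$, define
\begin{multline}\label{eq:F}
\mathcal F(H)X\coloneqq\big(\varepsilon+\vartheta+\tfrac12H\pi,\ \varepsilon,\ \varepsilon',\\ \vartheta+H\pi,\ \pi+\Delta(\varepsilon,\varepsilon',\varepsilon'')\big).
\end{multline}

\begin{lemma}\label{lem:frozen}
There are $\alpha,\Lambda>0$, $\sigma\in(0,1)$, $\gamma\in(0,\frac13)$ and norms $\|\cdot\|_H$, depending only on the class constants, such that for all $H,H'\in\mathcal H$ and all $X$,
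\begin{gather*}
\|X\|\le\|X\|_H\le\Lambda\|X\|,\\
\|\mathcal F(H)X\|_H\le(1-3\gamma)\|X\|_H,\\
\|X\|_{H'}\le\big(1+O(\|H-H'\|)\big)\|X\|_H.
\end{gather*}
\end{lemma}

Let $\beta_1\coloneqq2\beta\max\{\bar m,m_0^{-1}\}$. Choose $\mathcal Q$ so that every point of norm at most $14\alpha\beta_1$ lies within $\gamma/(\Lambda\beta_1)$ of $\mathcal Q$. This fixes the ratio $\tau/h$. The constants $\rho_\circ$ and $\rho_\infty$ are chosen, in this order, in the proof. All of these parameters are independent of $\delta$.

\begin{remark}[\textbf{Decentralized manner}]
For an unknown plant, follower $i$ uses only its own readings, its own weight and the clock. Apart from the six calibration slots of agent $2$, all followers run the same rule. The decoder uses only signs, so it needs no estimate of the inertia or of the direction of vibration.
\end{remark}

\begin{theorem}\label{th:above}
Let Assumptions~\ref{ass:plant} and \ref{ass:signals} hold and let $\theta>1$. In either of the two cases above, there are positive constants $\rho_\circ,\rho_\infty,F,C,c,\delta_0$, depending only on $\theta$, $m$ and the class constants, with the following property. For $\delta\le\delta_0$, Steps I--III define a protocol with bounds $(\theta Lh,F)$, and every run satisfies, for all $t\ge0$ and $i\ge2$,
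\begin{align}
\dist(x,r)&\le Ch^2\big(e^{-ct/h}+h\big),\label{eq:b1}\\
\|v-v_r\|&\le Ch\big(e^{-ct/h}+h\big),\label{eq:b2}\\
\|u_i-u_i^*\|&\le C\big(e^{-ct/h}+h\big).\label{eq:b3}
\end{align}
\end{theorem}

\begin{IEEEproof}
Part A computes $S_i$, and Part B shows that the bits are decoded correctly. Both parts assume that $\|v\|\le2V$ and $w=O(1)$ on the slots considered. Part C establishes these two bounds and closes the loop.

\noindent\underline{Part A}: Consider one slot. Write $x(t)=x(t_s)\exp\xi(t)$ and $A\coloneqq M(x(t_s))^{-1}$, so that $\xi=O(h)$. By \eqref{eq:reading} and \eqref{eq:bch}, the logarithm in \eqref{eq:S} equals
\[
T_i\big[\xi(t)+n_i(t)-n_i(t_s)+O(h^4)\big].
\]
We use $\int\Phi'''=0$ and integrate by parts twice to obtain
\begin{equation}\label{eq:S1}
T_i^{-1}S_i=\int\Phi'\ddot\xi+\frac1{h^2}\int\Phi'''n_i+O(h^2).
\end{equation}
Here and below, integrals are over $s\in[0,\ell]$, and functions of time are evaluated at $t_s+hs$. By \eqref{eq:k1} and \eqref{eq:k2} with constant $z$, and by \eqref{eq:dyn},
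\[
\ddot\xi=\tilde A(\xi)(w+d)+\Psi(\xi,v),
\]
where $\tilde A(0)=A$, and $\tilde A$ and $\Psi$ have bounded derivatives up to order two.

Over the slot, $\xi$, $v$ and $d$ vary by $O(h)$. Hence $\ddot\xi$ equals $Aw$ plus a constant plus $O(h)$. Since $\int\Phi'=0$ and $\delta/h^2=O(h)$,
\begin{equation}\label{eq:coarse}
S_i=T_iA\int\Phi'w+O(h).
\end{equation}

A finer expansion holds if the followers' inputs are constant on the slot and $u_1=O(h)$. In that case,
\[
w+d=w_0+\big(u_1+d-d(t_s)\big),
\]
where $w_0$ is constant and the bracket is $O(h)$. Therefore $\dot\xi$ and $\dot v$ vary by $O(h)$, and $(\xi,v)$ is within $O(h^2)$ of an affine function of time. By Taylor's theorem, the same is true of $\tilde A(\xi)w_0+\Psi(\xi,v)$. Thus
\[
\ddot\xi=A(u_1+d)+(\text{an affine function of }t)+O(h^2).
\]
Now $\int\Phi'=0$ and $\int s\Phi'=-\int\Phi=0$, so $\Phi'$ annihilates affine functions. Then \eqref{eq:S1} gives
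\begin{equation}\label{eq:fine}
T_i^{-1}S_i=A\int\Phi'(u_1+d)+\frac1{h^2}\int\Phi'''n_i+O(h^2).
\end{equation}
The followers' wrenches, gravity and the Coriolis terms have all dropped out at the order $h$ of the signal.

\noindent\underline{Part B}: Consider one word, during which the followers' inputs are constant. Let $A$ now denote the inverse inertia at the start of the word. The inverse inertia changes by $O(h)$ over the word, so \eqref{eq:fine} holds with this $A$ in each of its slots.

Put $\chi\coloneqq T_i^\top\chi_i/\|T_i^\top\chi_i\|$. We claim that
\begin{equation}\label{eq:light}
\|A\chi\|\ge1/m-O(h).
\end{equation}
For an unknown plant, this follows from $A\succeq I/\bar m$. For a known plant, it follows from the choice of $\chi_i$ and the definition of $m_P$, because $a_i^{-1}y_ig_i^{-1}$ is within $\delta$ of $x$.

By \eqref{eq:u1}, $\int\Phi'u_1=\theta Lh\|\Phi'\|_1\omega$. Moreover,
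\begin{align*}
\Big\|\int\Phi'd\Big\|&=h\Big\|\int\Phi\dot d\Big\|\le Lh\|\Phi\|_1,\\
\frac1{h^2}\Big\|\int\Phi'''n_i\Big\|&\le\frac{Lh}{6m}\|\Phi'''\|_1.
\end{align*}
Let $\Sigma\coloneqq\chi^\top T_i^{-1}S_i/(Lh)$, which has the same sign as $\chi_i^\top S_i$. From \eqref{eq:fine} and \eqref{eq:light},
\begin{multline*}
\big|\Sigma-\theta\|\Phi'\|_1\,\omega^\top A\chi\big|\\\le\|A\chi\|\big(\|\Phi\|_1+\tfrac16\|\Phi'''\|_1\big)+O(h).
\end{multline*}
There are indices $j_+$ and $j_-$, fixed throughout the word, with
\[
\pm\,\omega_{j_\pm}^\top A\chi\ge(1-\eta)\|A\chi\|.
\]
By \eqref{eq:margin}, every slot with $\omega=\omega_{j_\pm}$ has $\pm\Sigma\ge\mu\|A\chi\|-O(h)$, which is positive for small $h$.

If the bit is $0$, then $\Sigma>0$ in all the slots $(j_+,l)$, and the follower decodes $0$. If the bit is $1$, then $\Sigma<0$ in slot $(j,j_-)$ for every $j$, and the follower decodes $1$.

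\noindent\underline{Part C}: Define
\begin{gather*}
e\coloneqq\log(r^{-1}x),\qquad p^*\coloneqq K^{-1}w^*,\qquad p_k\coloneqq B_1c_k,\\
\varepsilon_k\coloneqq e(k\tau)/\tau^2,\qquad H_k\coloneqq M(r(k\tau))^{-1}K,\\
X_k\coloneqq\big(\varepsilon_k,\ \varepsilon_{k-1},\ \varepsilon_{k-2},\ \dot e(k\tau)/\tau,\ p_k-p^*(k\tau)\big),
\end{gather*}
with $\varepsilon_{-1}=0$. By Assumptions~\ref{ass:plant} and \ref{ass:signals}, $p^*$ is uniformly bounded and uniformly Lipschitz. Also, $H_k\in\mathcal H$ and $H_{k+1}-H_k=O(h)$.

In frame $0$ we have $\|w\|\le\beta$, and the object starts at rest. For small $h$ it follows that $\|v\|\le2V$ and $\ddot e=O(1)$ on this frame. Since $e(0)=\dot e(0)=0$ and $p_1=0$, we can fix $\rho_\circ$ so that $\|X_1\|_{H_1}\le\rho_\circ$. Furthermore, \eqref{eq:coarse} gives
\[
B_i=T_iM(x(0))^{-1}T_2^\top+O(h).
\]
Hence, for small $h$,
\begin{equation}\label{eq:calib}
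\|B_1\|,\|B_1^{-1}\|\le\beta_1,\qquad B_iB_1^{-1}=T_i+O(h).
\end{equation}

We prove by induction on $k\ge1$ that all agents hold the same register $c_k$ and that
\begin{equation}\label{eq:ind}
\|X_k\|_{H_k}\le\rho_k.
\end{equation}
Both claims hold for $k=1$. We take $h$ so small that $\rho_\infty h\le\rho_\circ$, so that \eqref{eq:ind} implies $\|X_k\|\le2\rho_\circ$. Consequently, the constants in the induction step depend on $\rho_\circ$, but not on $\rho_\infty$ or $k$.

Assume the claims for $k$. Then $p_k=O(1)$, and on frame $k$, \eqref{eq:ui} and \eqref{eq:calib} give
\begin{equation}\label{eq:inputs}
u_i=W_iT_ip_k+O(h),\qquad w=Kp_k+O(h).
\end{equation}
In particular, the followers' inputs are bounded by a constant, which we take as $F\ge1$.

At time $k\tau$ we have $e=O(h^2)$ and $\dot e=O(h)$, so $\|v\|\le V+O(h)$. The acceleration is $O(1)$ while $\|v\|\le3V$. Hence $\|v\|\le2V$ on the whole frame. Part B therefore applies, and all agents obtain the same $c_{k+1}$.

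By \eqref{eq:k1} and \eqref{eq:k2}, on this frame $\dot e=O(h)$, $e=O(h^2)$ and $\ddot e=\dot v-\dot v_r+O(h)$. Substituting \eqref{eq:dyn} and \eqref{eq:inputs}, we obtain
\begin{align}
\ddot e&=M(r)^{-1}(Kp_k-w^*)+O(h)\notag\\
&=H_k\big(p_k-p^*(k\tau)\big)+O(h).\label{eq:edd}
\end{align}

Next, \eqref{eq:bch} gives $\hat\varepsilon_j=\varepsilon_j+O(\delta/\tau^2)=\varepsilon_j+O(h)$ for $j=k-2,k-1,k$. Thus, for some constant $C_1$,
\[
\|\Delta_k-\Delta(\varepsilon_k,\varepsilon_{k-1},\varepsilon_{k-2})\|\le C_1h.
\]
Since $\sigma<1$, we have $\|\Delta(\varepsilon_k,\varepsilon_{k-1},\varepsilon_{k-2})\|\le7\alpha\rho_k$. If $7\alpha\rho_\infty\ge C_1$, then $\|B_1^{-1}\Delta_k/\rho_k\|\le14\alpha\beta_1$. The choice of $\mathcal Q$ and \eqref{eq:register} then give
\[
\|p_{k+1}-p_k-\Delta_k\|\le\gamma\rho_k/\Lambda.
\]

Integrating \eqref{eq:edd} over the frame and comparing with \eqref{eq:F}, we obtain
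\[
\|X_{k+1}-\mathcal F(H_k)X_k\|\le\gamma\rho_k/\Lambda+C_2h
\]
for some constant $C_2$. Fix $\rho_\infty\coloneqq\max\{C_1/(7\alpha),\Lambda C_2/\gamma\}$. By Lemma~\ref{lem:frozen}, for small $h$,
\begin{align*}
\|X_{k+1}\|_{H_{k+1}}&\le(1+O(h))(1-3\gamma)\rho_k+\gamma\rho_k+\Lambda C_2h\\
&\le(1-\gamma)\rho_k+\gamma\rho_\infty h=\rho_{k+1}.
\end{align*}
This completes the induction and shows that the run exists on $[0,\infty)$.

Finally, on frame $k\ge1$, \eqref{eq:ind} and \eqref{eq:edd} give $\ddot e=O(\rho_k)$, $\dot e=O(h\rho_k)$ and $e=O(h^2\rho_k)$. By \eqref{eq:ustar} and \eqref{eq:inputs},
\[
u_i-u_i^*=W_iT_i(p_k-p^*)+O(h)=O(\rho_k).
\]
Since $\tau/h$ is constant, $\rho_k=O(e^{-ct/h}+h)$ on frame $k$ for some $c>0$. Together with \eqref{eq:k1}, this proves \eqref{eq:b1}--\eqref{eq:b3}. They also hold on frame $0$, where $e^{-ct/h}$ is bounded below.
\end{IEEEproof}

\begin{remark}[\textbf{Load distribution}]
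The leader's input is $O(\delta^{1/3})$ at all times, including the transient in which the followers take up the unknown load. After a time of order $h\log(1/h)$, the pose error is $O(\delta)$ and every follower is within $O(\delta^{1/3})$ of its optimal share. This statement concerns the input wrenches. The contact wrenches also contain the dynamics of the individual arms.
\end{remark}

\subsection{The Exact Threshold}

We can now solve Problem~\ref{prob}.

\begin{theorem}\label{th:threshold}
Under Assumptions~\ref{ass:plant} and \ref{ass:signals},
\[
\kappa^*(\mathcal P)=6\bar m,\qquad\kappa^*(\{P\})=6m_P\quad\text{for every }P\in\mathcal P.
\]
The same values hold if relaxed protocols are allowed.
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{th:above}, with $\theta>1$ arbitrary, gives both upper bounds. The class $\mathcal P$ contains a plant with $m_P=\bar m$. It therefore suffices to show that no $\kappa<6m_P$ is feasible for $\{P\}$ with relaxed protocols.

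Suppose that such a $\kappa$ is feasible. Choose $m$ with $\kappa<6m<6m_P$, so that the leader bound is $\theta Lh$ with $\theta=(\kappa/6m)^{1/3}<1$. There is a ball, with center $x_*$ and radius $\varrho>0$, on which $M\succeq mI$. Choose a reference $r_0$ that moves to $x_*$ and rests there from some time $t_0-1\ge0$ on.

Up to $t_0$, the released motion is a run. For small $\delta$, feasibility therefore gives $\dist(z,x_*)\le\varrho/2$ and $\|\nu\|\le V$ on $[t_0-1,t_0]$. While $\|\nu\|\le2V$, the acceleration has a bound that is independent of $\delta$. Hence there is $t_1>t_0$, independent of $\delta$, such that $z$ stays in the ball and $\|\nu\|\le2V$ on $[t_0-h,t_1)$.

Fix $t'\in(t_0,t_1)$ and a reference $r_1$ that equals $r_0$ up to $t_0$ and has $r_1(t')\ne x_*$. By Theorem~\ref{th:below}, each of $r_0$ and $r_1$ has a run with $\dist(x(t'),z(t'))\le\delta$. One of these runs has pose error at least $\frac12\dist(r_1(t'),x_*)-\delta$. This does not tend to zero, which is a contradiction.
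\end{IEEEproof}

Finally, additional information does not improve the steady-state orders in \eqref{eq:b1} and \eqref{eq:b3}.

\begin{proposition}\label{prop:orders}
Let Assumptions~\ref{ass:plant} and \ref{ass:signals} hold and fix $F>0$. There is $c>0$ such that the following holds for all sufficiently small $\delta$. Consider a relaxed protocol with bounds $(F,F)$ in which all agents may also know the plant and the reference. Suppose that its run with $d=0$ and $n_i=0$ exists on $[0,\infty)$ and has $\|v\|\le2V$. Then, at every time $t_*\ge1$, some run with this plant and reference has $\dist(x,r)\ge c\delta$, and some run has $\|w-w^*\|\ge c\delta^{1/3}$.
\end{proposition}

\begin{IEEEproof}
Let $z$ be the run with $d=0$ and $n_i=0$. Take a smooth $\psi$ supported in $[-1,1]$, with $\psi(0)\ne0$ and $\psi''(0)\ne0$, such that $\psi$ and its first three derivatives are bounded by $\frac1{12}$. Apply Lemma~\ref{lem:hide} with $m=m_0$, $\theta=\frac12$, $t_a=t_*-h$, $u=0$ and
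\[
Z_0(t)=Lh^3\psi\big((t-t_*)/h\big)\mathbf e_1,\qquad d_0=\ddot Z_0.
\]
With $n_i=-\xi$, this yields a second run that has the same readings and inputs as the first.

At time $t_*$, the poses of the two runs differ by at least a constant times $h^3$. Their values of $w^*$ differ by $\|d(t_*)\|=Lh|\psi''(0)|+O(h^2)$, while their values of $w$ coincide. Both claims follow from the triangle inequality.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}

The threshold separates two kinds of uncertainty. Gravity, inertial forces and smooth friction may be large and unknown, but they are nearly affine in time on the scale $h$, and \eqref{eq:fine} removes them. Only a disturbance whose rate can reverse on that scale competes with the leader. This is why $L$ appears in the threshold and the weight of the object does not. For a sense of scale, $m=100$~kg, $\delta=10\ \mu$m and $L=10$~N/s give $(6m\delta L^2)^{1/3}\approx0.84$~N, whereas such an object weighs about $981$~N.

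This number is only an evaluation of an asymptotic formula. The protocol is designed to attain the exact constant, and it uses long words and many directions. The value of $\delta_0$ that the proof provides may therefore be far below the resolution of real sensors. We report no simulations or experiments.

Compared with the prescribed performance controller of \cite{source}, the protocol dispenses with the common reference, the grasp offsets and exact state feedback. In return, it needs known bounds, a Lipschitz disturbance and an initial state on the reference, and it does not cover redundant arms. The lower bound is a worst-case statement about deterministic protocols and an online reference. Its disturbance anticipates the leader's input by the time $h$, so the constant $6$ is not claimed for randomized protocols.

\section{Conclusion and Future Work}\label{sec:concl}

We determined, asymptotically in the sensor error, the least wrench with which a leader can direct a rigid cooperative manipulation without communication or force/torque sensing. Below this threshold, accurate tracking is impossible. Above it, followers that know only bounds on the plant attain the optimal orders of pose accuracy and load sharing. Open questions include the threshold for randomized protocols, for agents without a common clock, and for compliant grasps.

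\appendix[Proof of Lemma~\ref{lem:frozen}]

Each $H=M^{-1}K\in\mathcal H$ is similar to the symmetric matrix $M^{-1/2}KM^{-1/2}$. It is therefore diagonalizable, with eigenvalues in $[\underline\lambda,\bar\lambda]$, where $\underline\lambda=\beta^{-3}/\bar m$ and $\bar\lambda=N\beta^3/m_0$. Hence $\mathcal F(H)$ is similar to a direct sum of $5\times5$ blocks, one for each eigenvalue $\lambda$. By \eqref{eq:F}, such a block has the characteristic polynomial
\begin{multline*}
\mathsf p(\zeta)=\zeta^2(\zeta-1)^3+\tfrac12\alpha\lambda(\zeta+1)\big[\sigma(\zeta-1)^2\\+\sigma^2\zeta(\zeta-1)+\sigma^3\zeta^2\big].
\end{multline*}

Take $\alpha=2/\underline\lambda$ and let $\sigma\to0$. All the following limits are uniform in $\lambda\in[\underline\lambda,\bar\lambda]$. Since $\mathsf p$ tends to $\zeta^2(\zeta-1)^3$, two of its roots tend to zero. Moreover, locally uniformly in $s\in\mathbb C$,
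\[
\sigma^{-3}\mathsf p(1+\sigma s)\to s^3+\alpha\lambda(s^2+s+1).
\]
This cubic is Hurwitz, because $\alpha\lambda\ge2>1$. By Rouch\'e's theorem and compactness, the other three roots of $\mathsf p$ have the form $1+\sigma s$, with $s$ in a fixed compact subset of the open left half-plane. They lie in the open unit disc for small $\sigma$. Fix such a $\sigma\in(0,1)$. Then $\mathcal F(H)$ is Schur stable for every $H\in\mathcal H$.

Let $\Pi(H)\succeq I$ solve $\mathcal F(H)^\top\Pi\mathcal F(H)-\Pi=-I$, and put $\|X\|_H^2\coloneqq X^\top\Pi(H)X$. The map $\Pi$ is smooth on a neighborhood of the compact set $\mathcal H$, so it is bounded and Lipschitz on $\mathcal H$. This gives the first and third claims, for some $\Lambda\ge1$. Finally,
\[
\|\mathcal F(H)X\|_H^2=\|X\|_H^2-\|X\|^2\le(1-\Lambda^{-2})\|X\|_H^2,
\]
which gives the second claim for small $\gamma>0$.\hfill$\blacksquare$

\end{document}
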